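# DENSE SPURIOUS ENTROPY MINIMA: A SHARP SMOOTHNESS THRESHOLD FOR SOURCES WITH ALL MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how smooth the sources must be to keep the spurious minima of the entropy contrast from being dense. Consider $K\ge2$ independent sources with all moments finite, whose square root densities are Hölder continuous in $L^2$ with exponents $\alpha_i\in(0,1]$, and put $s=\sum_i\alpha_i$. At mixtures involving all the sources, the contrast is shown to be of class $C^\gamma$ for every $\gamma<2s$, and the bound $2s$ cannot be increased. Hence for $s>1/2$ the local minima cannot be dense in a region of such mixtures, unless the contrast is constant there. For $s\le1/2$, equality included, there are symmetric sources with continuous densities, arbitrarily close to the Gaussian, whose spurious minima are dense and enclosed by barriers. For two identically distributed sources, the critical exponent is $1/4$.

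## 1. INTRODUCTION

In blind source separation, a local search for an output of low entropy may stop at a mixture of sources. Pham, Vrins and Verleysen [1] proved this for two sources with sufficiently narrow Gaussian modes. They used either the first two derivatives of the output entropy, obtained from [2], or an approximation by a discrete entropy. The second argument was extended to more sources in [3]. Recently Luo [4] found symmetric, nearly Gaussian, log-concave sources for which the equally weighted sum has less entropy than some nearby mixtures. These works exhibit finitely many bad directions. We ask how far the phenomenon can go: can spurious minima occur near *every* direction? This is tied to a second question raised by [1]: for which sources do the derivatives of the output entropy exist?

The observations are $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is invertible and $\mathbf S=[S_1\ \cdots\ S_K]^{\mathrm T}$, $K\ge2$, has independent components, each with a probability density function (pdf). Any linear output has the form $\mathbf w^{\mathrm T}\mathbf S$. With $H(Y)=-\int p_Y\log p_Y$, maximizing the negentropy of the output amounts to minimizing
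$$F(\mathbf w)=H(\mathbf w^{\mathrm T}\mathbf S)-\tfrac12\log\mathrm{var}(\mathbf w^{\mathrm T}\mathbf S).$$
This function is scale invariant, so we also view it as a function on the unit sphere. For two sources of unit variance it is the function $H(Z_\theta)$ of [1], where $Z_\theta=\cos\theta\,S_1+\sin\theta\,S_2$.

A local minimum is *spurious* if at least two entries of $\mathbf w$ are nonzero. A *trap* is a closed spherical cap such that $F$ is strictly larger at each point of its boundary than at its center. A trap contains a local minimum from which no continuous descent path can leave the cap.

We say that a source with pdf $f$ has *order* $\alpha\in(0,1]$ if, for some constant $M$,
$$\int\big[\sqrt{f(x+h)}-\sqrt{f(x)}\big]^2dx\le M|h|^{2\alpha}\qquad\text{for all }h.\tag{1}$$
Finite Fisher information gives order $1$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, a pdf of bounded variation has order $1/2$, and the arcsine pdf of a sinusoid has order $1/4$.

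Both questions are governed by the sum $s$ of the orders. In Section 2 we prove, for sources with all moments finite, that $F$ is of class $C^\gamma$ for all $\gamma<2s$ wherever no entry of $\mathbf w$ vanishes. The pdfs may vanish or be unbounded. In Section 3 we obtain sources for which $2s$ cannot be improved. When $s\le1/2$, these sources have a trap in every nonempty open subset of the sphere.

The closest results to Section 2 concern the regularizing effect of convolution. Bobkov, Chistyakov and Götze [5] and Bobkov [6, 7] bound the Fisher information, its higher order versions and the moments of the score for sums of variables with pdfs of bounded variation or finite Fisher information. We borrow their device of sharing derivatives among the factors of a convolution. Here the orders are fractional, the output may have infinite Fisher information, and the regularity is in $\mathbf w$.

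Section 3 uses a resonance between fast oscillations of the source pdfs. For two sources near $\theta=\pi/4$, this mechanism and a scaling limit appear in [4, Appendices C and D]. We need it for any $K$, at a dense set of directions, around non-Gaussian pdfs and with control of the gradient, so that it can be iterated.

Below, $\phi$ is the standard normal pdf, and $V,V',V_0,V_1,\dots$ are standard normal variables, independent of each other and of $\mathbf S$. The Hermite polynomials are defined by $\phi^{(k)}=(-1)^k\mathrm{He}_k\,\phi$. For integer $\gamma$, $C^\gamma$ has its usual meaning. Otherwise, the derivatives of order $\lfloor\gamma\rfloor$ are required to be Hölder continuous with exponent $\gamma-\lfloor\gamma\rfloor$.

## 2. THE SMOOTHING APPROACH

The idea is to add Gaussian noise to the output and to control the entropy as the noise is removed.

**Theorem 1** *Let the sources have all moments finite and orders $\alpha_1,\dots,\alpha_K$. Let $\mathbf v\ne0$ and $s=\sum_{i:\,v_i\ne0}\alpha_i$. There is a closed ball $W$ centered at $\mathbf v$ such that, for every $0<\gamma<2s$, the function $H(\mathbf w^{\mathrm T}\mathbf S)$ is finite and of class $C^\gamma$ on $W$. Moreover, it is the limit in $C^\gamma(W)$ of $H(\mathbf w^{\mathrm T}\mathbf S+\sigma V)$ as $\sigma\to0$.*

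Put $t=\sigma^2$ and $Y=\mathbf w^{\mathrm T}\mathbf S+\sigma V$. Let $p$ be the pdf of $Y$, and set
$$G(\mathbf w,t)=H(Y),\qquad R_k=\sigma^kp^{(k)}/p .$$
Inside expectations and probabilities, $R_k$ is evaluated at $Y$. The first lemma uses only the moments of the sources.

**Lemma 1** *Each moment of $R_k$ is bounded uniformly in $\mathbf w$ and $\sigma$. The function $G$ is infinitely differentiable for $t>0$, and for each multi-index $\beta$ and $m\ge1$,*
$$|t^m\partial_{\mathbf w}^\beta\partial_t^mG|\le C_{\beta,m}\,\sigma^{-|\beta|}.\tag{2}$$
*Further, $t^m\partial_t^mG$ is a linear combination, with coefficients depending only on $m$, of terms*
$$\mathrm E[R_{k_1}\cdots R_{k_r}],\qquad r\ge2,\quad k_1\ge\dots\ge k_r\ge1,\quad\sum_jk_j=2m,\quad k_1\le k_2+1.\tag{3}$$

*Proof.* Differentiating $p(y)=\sigma^{-1}\mathrm E\,\phi[(y-\mathbf w^{\mathrm T}\mathbf S)/\sigma]$ gives $\partial_tp=\frac12\partial_y^2p$ and
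$$\frac{\partial_{\mathbf w}^\beta\partial_y^kp}{p}(Y)=(-1)^k\sigma^{-|\beta|-k}\,\mathrm E[\mathbf S^\beta\,\mathrm{He}_{|\beta|+k}(V)\mid Y].\tag{4}$$
By Jensen's inequality, the $L^q$ norm of (4) is at most a constant times $\sigma^{-|\beta|-k}$, for each finite $q$.

Every derivative of $p\log p$ is a sum of terms consisting of $p$, ratios of the type (4), and possibly one factor $\log p$. Jensen's inequality and $p\le1/\sigma$ give $|\log p(y)|\le C(1+y^2)$, locally uniformly in $(\mathbf w,t)$. By Hölder's inequality, these terms multiplied by $1+|y|$ have locally uniformly bounded $L^1$ norms. Their integrals therefore converge locally uniformly, and we may differentiate under the integral sign. Integration by parts produces no boundary terms, since the products involved and their derivatives are integrable.

In particular, we have de Bruijn's identity $\partial_tG=\frac12\int p\,(p'/p)^2$. By induction, $\partial_{\mathbf w}^\beta\partial_t^mG$ is a linear combination of expectations of products of at least two ratios (4), with $|\beta|+2m$ derivatives in all. Hölder's inequality gives (2). The case $\beta=0$ gives (3), apart from its last condition.

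If $k_1\ge k_2+2$, put $Q=R_{k_2}\cdots R_{k_r}$ and use
$$\mathrm E[R_{k_1}Q]=-\mathrm E[R_{k_1-1}\,\sigma Q'],\qquad\sigma R_k'=R_{k+1}-R_kR_1 .$$
In each resulting term the sum of the indices is unchanged and the largest index is smaller. Repeating this step yields the last condition. ∎

The order of a source enters through the next estimate.

**Lemma 2** *Let $X$ have order $\alpha$ with constant $M$, and let $f$ be the pdf of $X+\tau V$. Then for $k\ge1$,*
$$\int(\tau^kf^{(k)})^2/f\le C_kM\tau^{2\alpha}.$$

*Proof.* Let $g^2$ be the pdf of $X$, with $g\ge0$. Since $\mathrm E\,\mathrm{He}_k(V)=0$,
$$\tau^kf^{(k)}(y)=(-1)^k\,\mathrm E\{\mathrm{He}_k(V)[g^2(y-\tau V)-g^2(y-\tau V')]\}.$$
Factor the difference of squares, and note that $\mathrm E[g(y-\tau V)+g(y-\tau V')]^2\le4f(y)$. The Schwarz inequality gives
$$(\tau^kf^{(k)})^2/f\le4\,\mathrm E\{\mathrm{He}_k^2(V)[g(y-\tau V)-g(y-\tau V')]^2\}.$$
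Integrate in $y$ and apply (1). ∎

Number the sources so that the nonzero entries of $\mathbf v$ are $v_1,\dots,v_n$. Choose $W$ so that $w_1,\dots,w_n$ stay away from zero on it. In the rest of this section, constants do not depend on $\mathbf w\in W$, on $\sigma\in(0,1]$, or on the parameter $\eta$ below.

Put $\tau=\sigma/\sqrt{n+1}$. Let $f_i$ be the pdf of $Y_i=w_iS_i+\tau V_i$ for $1\le i\le n$, and let $f_0$ be that of $Y_0=\sum_{i>n}w_iS_i+\tau V_0$. Then $p=f_0*f_1*\dots*f_n$. Lemma 2 and the representation (4), applied to $Y_0$, give
$$\int\frac{(\tau^kf_i^{(k)})^2}{f_i}\le C\sigma^{2\alpha_i}\quad(i,k\ge1),\qquad\int\frac{(\tau^kf_0^{(k)})^2}{f_0}\le C\quad(k\ge0).\tag{5}$$
The next lemma explains why the orders add: the output is rough only when all the sources in it are rough at once.

**Lemma 3** *For $k\ge n$, one has $\mathrm E R_k^2\le C\sigma^{2s}$. For $1\le k\le n$ and $0<\eta\le1/4$, one has*
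$$\mathrm P(|R_k|>C\eta)\le C\eta^{-3n-1}\sigma^{2s}.\tag{6}$$

*Proof.* For $k\ge n$ we have $p^{(k)}=f_0^{(k-n)}*f_1'*\dots*f_n'$. Hence $p^{(k)}/p$ is the conditional expectation, given $Y_0+\dots+Y_n$, of
$$\frac{f_0^{(k-n)}}{f_0}(Y_0)\prod_{i=1}^n\frac{f_i'}{f_i}(Y_i).$$
Jensen's inequality, independence and (5) give the first claim.

To prove (6), we split each $f_i$, $1\le i\le n$, into a slowly varying part and a part of small mass. Put $L=\tau/\eta$ and $I_j=[(j-1)L,(j+1)L]$ for $j\in\mathbb Z$. Take a smooth partition of unity $\chi_j(y)=\chi(y/L-j)$, with a fixed $\chi\ge0$ supported in $[-1,1]$. Let
$$D=\sum_{l=1}^{n+1}(\tau^lf_i^{(l)})^2/f_i ,$$
and call $j$ *good* if $\int_{I_j}D\le\eta^3\int_{I_j}f_i$. Set $g_i=f_i\sum_{j\text{ good}}\chi_j$ and $b_i=f_i-g_i$. The intervals $I_j$ cover the line twice, so by (5),
$$0\le b_i\le f_i,\qquad\int b_i\le2\eta^{-3}\int D\le C\eta^{-3}\sigma^{2\alpha_i}.\tag{7}$$

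Let $I=I_j$ with $j$ good, and let $\bar f=\max_If_i$. Then $\int_ID\le2\tau\eta^2\bar f$. The oscillation of $\sqrt{f_i}$ on $I$ is at most
$$\Big(2L\int_I\frac{f_i'^2}{4f_i}\Big)^{1/2}\le(\eta\bar f)^{1/2}\le\tfrac12\bar f^{1/2},$$
so $f_i\ge\bar f/4$ on $I$. Also, $\int_I(\tau^lf_i^{(l)})^2\le2\tau\eta^2\bar f^2$ for $1\le l\le n+1$. As $I$ has length at least $\tau$, any smooth function $q$ satisfies
$$\max_Iq^2\le\frac2\tau\int_Iq^2+\tau\int_Iq'^2.$$
Taking $q=\tau^lf_i^{(l)}$ gives $|\tau^lf_i^{(l)}|\le\sqrt6\,\eta\bar f\le10\eta f_i$ on $I$, for $1\le l\le n$. Since $|\tau^l\chi_j^{(l)}|\le C\eta^l$, Leibniz's rule now shows that, on the whole line,
$$|\tau^kg_i^{(k)}|\le C\eta f_i\qquad(1\le k\le n).\tag{8}$$

Next write
$$p=\sum_{i=1}^nf_0*b_1*\dots*b_{i-1}*g_i*f_{i+1}*\dots*f_n\;+\;f_0*b_1*\dots*b_n .$$
Differentiate $k$ times, placing the derivatives on $g_i$ in the $i$-th term and on $f_0$ in the last term. By (5) and the Schwarz inequality, $\int|\tau^kf_0^{(k)}|\le C$. Together with (7) and (8), this gives
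$$|\sigma^kp^{(k)}|\le C_1\eta\,p+e,\qquad e\ge0,\quad\int e\le C\eta^{-3n}\sigma^{2s}.$$
Where $|R_k|>(C_1+1)\eta$, we have $p\le e/\eta$. Integrating over that set proves (6). ∎

**Lemma 4** *For every $\delta>0$ there is an $m\ge2$ such that $|t^m\partial_t^mG|\le C\sigma^{2s-\delta}$ on $W$.*

*Proof.* Choose $m\ge2$ with $m\ge ns(6n+2)/\delta$, and consider a term (3). We shall use the following consequence of Hölder's and Markov's inequalities. If each moment of $Q_1$ and $Q_2$ is uniformly bounded and $c>0$, then the event $|Q_2|>\sigma^{-c}$ contributes $O(\sigma^q)$ to $\mathrm E|Q_1|$, for every $q$.

Suppose first that $k_2\ge n$. Split the expectation according to whether the product of the factors other than $R_{k_1}$ and $R_{k_2}$ exceeds $\sigma^{-\delta}$ in modulus. By Lemma 3, the term is at most
$$\sigma^{-\delta}(\mathrm ER_{k_1}^2\,\mathrm ER_{k_2}^2)^{1/2}+C\sigma^{2s}\le C\sigma^{2s-\delta}$$
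in modulus.

Suppose now that $k_2<n$. Then all the indices are at most $n$, so $r\ge2m/n$, and the term is bounded in modulus by $\sum_{k=1}^n\mathrm E|R_k|^r$. Take $\eta=\frac14\sigma^{\delta/(6n+2)}$, so that $\eta^r\le\sigma^{2s}$. Splitting according to whether $|R_k|^r$ exceeds $\sigma^{-\delta/2}$ and using (6), we get
$$\mathrm E|R_k|^r\le(C\eta)^r+\sigma^{-\delta/2}\,\mathrm P(|R_k|>C\eta)+C\sigma^{2s}\le C\sigma^{2s-\delta}.\qquad∎$$

*Proof of Theorem 1.* Choose $\delta>0$ with $\gamma+2\delta<2s$. Take $m$ from Lemma 4 and put $\Phi_t=t^m\partial_t^mG(\cdot,t)$. We use the standard interpolation inequality on a closed ball [8, Appendix A]: for any integer $N>\gamma$,
$$\|\Phi\|_{C^\gamma}\le C\|\Phi\|_{C^0}^{1-\gamma/N}\|\Phi\|_{C^N}^{\gamma/N}.$$
With $N$ large enough, Lemma 4 and (2) give
$$\|\Phi_t\|_{C^\gamma(W)}\le C\sigma^{(2s-\delta)(1-\gamma/N)-\gamma}\le Ct^{\delta/2}.$$
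Taylor's formula at $t=1$ reads
$$G(\cdot,t)=\sum_{j<m}\frac{(t-1)^j}{j!}\partial_t^jG(\cdot,1)+\frac{(-1)^m}{(m-1)!}\int_t^1\Big(1-\frac tx\Big)^{m-1}\Phi_x\,\frac{dx}x .$$
The coefficients in the sum are smooth in $\mathbf w$, and $x^{\delta/2-1}$ is integrable on $(0,1)$. By dominated convergence, $G(\cdot,t)$ converges in $C^\gamma(W)$ as $t\to0$.

It remains to identify the limit. Adding independent noise does not decrease entropy, so $G(\mathbf w,t)\ge H(\mathbf w^{\mathrm T}\mathbf S)$. On the other hand, the relative entropy with respect to $\phi$ is lower semicontinuous under weak convergence [9, Lemma 1.4.3], and $\mathrm EY^2\to\mathrm E(\mathbf w^{\mathrm T}\mathbf S)^2$. Hence $\limsup_{t\to0}G(\mathbf w,t)\le H(\mathbf w^{\mathrm T}\mathbf S)$. ∎

**Corollary 1** *Let the sources have all moments finite and orders satisfying $\sum_i\alpha_i>1/2$. Let $\Omega$ be the set of unit vectors with no zero entry. If the local minima of $F$ are dense in a connected open subset of $\Omega$, then $F$ is constant on that subset. Every nonempty open subset of the sphere has a nonempty open subset containing no trap.*

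*Proof.* By Theorem 1, $F$ is $C^1$ on $\Omega$. A continuous gradient that vanishes on a dense subset of an open set vanishes on all of it, which gives the first claim. For the second, any nonempty open set contains a connected open subset of $\Omega$. Either $F$ is constant there, or its gradient is nonzero on a smaller open set. In both cases we have an open set containing no trap. ∎

For two sources with all moments finite and $\theta$ not a multiple of $\pi/2$, the first derivative of $H(Z_\theta)$ thus exists when $\alpha_1+\alpha_2>1/2$, and the second when $\alpha_1+\alpha_2>1$. Each is the limit of the corresponding derivative for the smoothed sources $S_i+\sigma V_i$. We show next that at equality, $H(Z_\theta)$ can fail to be $C^1$, respectively $C^2$, on every interval.

## 3. THE OSCILLATION APPROACH

The idea is now to add to the source pdfs small oscillations that survive mixing only near one direction. Fix $\alpha_1,\dots,\alpha_K\in(0,1]$ and $0<\epsilon\le1/2$, and put $s=\sum_i\alpha_i$. Write $[g]_\alpha=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\alpha$.

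Let $\mathcal B$ be the set of $K$-tuples $u=(u_1,\dots,u_K)$ of even functions such that
$$\sup|u_i|\le\epsilon,\qquad[u_i]_{\alpha_i}\le\epsilon,\tag{9}$$
and $u_i=u_j$ whenever $\alpha_i=\alpha_j$. Under locally uniform convergence, $\mathcal B$ is a compact metrizable space, by the Arzelà–Ascoli theorem. To $u\in\mathcal B$ we associate sources with pdfs
$$p_{S_i}=\phi\,(1+u_i)/\mu_i,\qquad\mu_i=\int\phi\,(1+u_i)\in[1-\epsilon,1+\epsilon],\tag{10}$$
and we write $F_u$ for their contrast.

These sources are symmetric and have all moments finite. They are identically distributed if the $\alpha_i$ are equal. The source $S_i$ has order $\alpha_i$, because $\phi$ has order $1$ and $\sqrt{1+u_i}$ is bounded and $\alpha_i$-Hölder.

**Theorem 2** *There is a dense $G_\delta$ subset of $\mathcal B$ whose elements $u$ have the following properties.*

*(a) If $s\le1/2$, every nonempty open subset of the sphere contains a trap of $F_u$. In particular, the spurious minima are dense.*

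*(b) For every $\gamma>2s$, $F_u$ is of class $C^\gamma$ on no nonempty open set. If $2s$ is an integer and all $\alpha_i<1$, the same holds for $\gamma=2s$.*

We begin with a formula for the output pdf. Let $\mathbf V=[V_1\ \cdots\ V_K]^{\mathrm T}$. For a unit vector $\mathbf w$, the pdf of $\mathbf w^{\mathrm T}\mathbf S$ is $\phi\rho_{\mathbf w}$, where
$$\rho_{\mathbf w}(z)=\mathrm E\Big[\prod_i\frac{1+u_i(V_i)}{\mu_i}\,\Big|\,\mathbf w^{\mathrm T}\mathbf V=z\Big]\in[3^{-K},3^K].\tag{11}$$
The conditional law of $\mathbf V$ here is the law of $z\mathbf w+\mathbf V-\mathbf{ww}^{\mathrm T}\mathbf V$. By dominated convergence, $F_u(\mathbf w)$ is jointly continuous in $(u,\mathbf w)$. By compactness, $u\mapsto F_u$ is continuous for the uniform norm on the sphere. The same description of the conditional law gives, for $\mathbf k\in\mathbb R^K$,
$$\mathrm E[e^{\mathrm i\mathbf k^{\mathrm T}\mathbf V}\mid\mathbf w^{\mathrm T}\mathbf V=z]=\exp\{\mathrm iz\,\mathbf k^{\mathrm T}\mathbf w-\tfrac12[\|\mathbf k\|^2-(\mathbf k^{\mathrm T}\mathbf w)^2]\}.\tag{12}$$
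Thus an oscillation is strongly damped unless its frequency vector is close to the line spanned by $\mathbf w$.

Let $\mathcal P$ consist of those $u\in\mathcal B$ for which the inequalities (9) are strict and each $u_i$ is a finite linear combination of functions $\cos(\lambda x)$, $\lambda\in\mathbb R$. This set is dense in $\mathcal B$. Indeed, one may replace $u_i$ by the periodic function $u_i(\mathrm{dist}(x,2R\mathbb Z))$ with $R$ large, take a Fejér mean, and multiply by a constant slightly less than $1$. None of these operations increases the quantities in (9).

For $u\in\mathcal P$, $\rho_{\mathbf w}(z)$ is a finite combination of the functions (12), and it is bounded away from zero. Hence
$$\Psi(z,\mathbf w)=\phi(z)\log[\phi(z)\rho_{\mathbf w}(z)]$$
and all its derivatives decrease faster than any power of $1/|z|$, uniformly on the sphere. In particular, $F_u$ is smooth.

Call a unit vector $\mathbf v$ *regular* if $|v_1|,\dots,|v_K|$ are distinct and nonzero. Such vectors are dense in the sphere. Given $u\in\mathcal P$, a regular $\mathbf v$ and a vector $\boldsymbol\zeta\perp\mathbf v$, define for large $\omega$
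$$u_i^\omega(x)=u_i(x)+a\,\omega^{-\alpha_i}\sum_{j=1}^K\cos(\lambda_jx),\qquad\boldsymbol\lambda=\omega\mathbf v+\boldsymbol\zeta.\tag{13}$$
If all $\alpha_i<1$, we take $a=\epsilon/(4K)$. It is essential for the case $s=1/2$ that this value does not depend on $u$. If some $\alpha_i=1$, we decrease $a>0$ so that $Ka<\epsilon-[u_i]_1$ for those $i$.

**Lemma 5** *For $\omega$ large enough, $u^\omega\in\mathcal P$. Moreover, $u^\omega\to u$ uniformly as $\omega\to\infty$.*

*Proof.* Only the Hölder bound needs checking. For large $\omega$ we have $|\lambda_j|\le\omega$, which settles the case $\alpha_i=1$.

Let $\alpha_i<1$. Since $\min(2,\omega|h|)\le2(\omega|h|)^{\alpha_i}$, the added term has Hölder seminorm at most $2Ka\le\epsilon/2$. As $u_i$ is Lipschitz, there is an $h_0>0$ such that its Hölder quotients at distances at most $h_0$ do not exceed $\epsilon/4$. Those of $u_i^\omega$ then do not exceed $3\epsilon/4$. At larger distances, the quotients of $u_i^\omega$ are at most $[u_i]_{\alpha_i}+2Ka(\omega h_0)^{-\alpha_i}$, which is less than $\epsilon$ for large $\omega$. ∎

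The perturbation (13) creates in the contrast a well of width about $1/\omega$ and depth about $\omega^{-2s}$.

**Lemma 6** *As $\omega\to\infty$,*
$$\omega^{2s}\,(F_{u^\omega}-F_u)(\mathbf v+\boldsymbol\xi/\omega)\longrightarrow-\kappa\,e^{-\|\boldsymbol\xi-\boldsymbol\zeta\|^2}\tag{14}$$
*in $C^1$ on every ball of the space $\{\boldsymbol\xi:\boldsymbol\xi\perp\mathbf v\}$. The constant $\kappa$ does not depend on $\boldsymbol\zeta$, and $\kappa\ge\kappa_0=(a/3)^{2K}$.*

*Proof.* Let $\mathbf w$ be the unit vector along $\mathbf v+\boldsymbol\xi/\omega$. Call a quantity *negligible* if it and its first two derivatives in $\boldsymbol\xi$ are $O[(1+z^2)e^{-c\omega^2}]$ on the ball, for some $c>0$. As no $v_j$ vanishes, the changes in $\mu_i$, in $\mathrm{var}(S_i)$ and in the variance term of $F$ are negligible.

Expand $\prod_i[1+u_i^\omega(V_i)]$ in exponentials. The number of terms is fixed and their coefficients are bounded. Each frequency has the form $\mathbf k=\omega\mathbf k_0+\mathbf k_1$, with $\mathbf k_0$ and $\mathbf k_1$ fixed. The $i$-th entry of $\mathbf k_0$ is $0$ if the $i$-th factor comes from $1+u_i$, and is one of the $\pm v_j$ otherwise. There are three cases.

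- The terms with $\mathbf k_0=0$ add up to $\prod_i[1+u_i(V_i)]$.
- If $\mathbf k_0$ is not a multiple of $\mathbf v$, then $\|\mathbf k\|^2-(\mathbf k^{\mathrm T}\mathbf w)^2\ge c\omega^2$ for large $\omega$, and (12) is negligible.
- Let $\mathbf k_0=b\mathbf v$ with $b\ne0$. The entry where $|v_i|$ is largest shows that $|b|\le1$, and the entry where it is smallest shows that $|b|\ge1$. As the $|v_j|$ are distinct, there are exactly two such terms. They have $\mathbf k=\pm\boldsymbol\lambda$ and coefficient $(a/2)^K\omega^{-s}$.

The change in (11) is therefore
$$d(z)=BA\cos(\nu z)+\text{a negligible term},$$
where
$$B=\frac{2(a/2)^K\omega^{-s}}{\prod_i\mu_i},\qquad\nu=\boldsymbol\lambda^{\mathrm T}\mathbf w=\frac{\omega+\boldsymbol\zeta^{\mathrm T}\boldsymbol\xi/\omega}{\sqrt{1+\|\boldsymbol\xi\|^2/\omega^2}},\qquad A=e^{-(\|\boldsymbol\lambda\|^2-\nu^2)/2}.$$
Since $\|\boldsymbol\lambda\|^2=\omega^2+\|\boldsymbol\zeta\|^2$, we have $\nu-\omega\to0$ and $A\to e^{-\|\boldsymbol\xi-\boldsymbol\zeta\|^2/2}$, both in $C^2$ on the ball.

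By Taylor's formula and $\int\phi\,d=0$, the change in the output entropy is exactly
$$-\int\Psi(z,\mathbf w)\,d(z)\,\mathrm dz-\int\phi(z)\,d(z)^2\int_0^1\frac{1-x}{\rho_{\mathbf w}(z)+x\,d(z)}\,\mathrm dx\,\mathrm dz.\tag{15}$$
The first term and its first two derivatives in $\boldsymbol\xi$ are $O(\omega^{-q})$ for every $q$. This follows by repeated integration by parts in $z$, using the decay of $\Psi$ and its derivatives.

In the second term the denominator is at least $3^{-K}$, because it is a convex combination of two functions of the form (11). The functions $d/B$ and $\rho_{\mathbf w}$, with their first two derivatives in $\boldsymbol\xi$, are $O(1+z^2)$. Hence this term, divided by $B^2$, is bounded in $C^2$. By dominated convergence and the Riemann–Lebesgue lemma, it converges pointwise to
$$-\tfrac14e^{-\|\boldsymbol\xi-\boldsymbol\zeta\|^2}\int\phi/\rho_{\mathbf v}.$$
By the Arzelà–Ascoli theorem, the convergence holds in $C^1$. This proves (14) with
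$$\kappa=\frac{(a/2)^{2K}}{\prod_i\mu_i^2}\int\frac\phi{\rho_{\mathbf v}}.$$
Finally, $\mu_i\le3/2$, and $\int\phi/\rho_{\mathbf v}\ge1/\int\phi\rho_{\mathbf v}=1$ by Jensen's inequality. ∎

For $s<1/2$, the walls of the well become infinitely steep and dominate the slope of $F_u$. For $s=1/2$ their slope stays bounded, and one well need not create a minimum. In that case we first level the contrast by means of several wells placed off center.

**Lemma 7** *Let $s\le1/2$ and let $O$ be a nonempty open subset of the sphere. The set of $u\in\mathcal B$ for which $O$ contains a trap of $F_u$ is open and dense.*

*Proof.* It is open because $u\mapsto F_u$ is continuous for the uniform norm. For density, start from $u\in\mathcal P$ and fix a regular $\mathbf v\in O$. All the $\alpha_i$ are less than $1$, so $\kappa_0$ does not depend on $u$.

Let $\mathbf g(u)$ be the gradient of $F_u$ at $\mathbf v$. It is orthogonal to $\mathbf v$ by scale invariance. With $\boldsymbol\zeta=0$, Lemma 6 gives, uniformly over unit vectors $\boldsymbol\xi\perp\mathbf v$,
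$$F_{u^\omega}(\mathbf v+\boldsymbol\xi/\omega)-F_{u^\omega}(\mathbf v)=\omega^{-1}[\mathbf g(u)^{\mathrm T}\boldsymbol\xi+o(1)]+\omega^{-2s}[\kappa(1-e^{-1})+o(1)].$$
This is positive for large $\omega$ if $s<1/2$, or if $s=1/2$ and $\|\mathbf g(u)\|\le\kappa_0/2$. The cap with center $\mathbf v$ and angular radius $\arctan(1/\omega)$ is then a trap of $F_{u^\omega}$ contained in $O$. By Lemma 5, $u^\omega$ is as close to $u$ as we wish.

There remains the case $s=1/2$ and $\|\mathbf g(u)\|>\kappa_0/2$. Since $\kappa\ge\kappa_0$ and $\max_{r>0}2re^{-r^2}=\sqrt{2/e}>1/2$, there is an $r>0$ with $2\kappa re^{-r^2}=\kappa_0/2$. Take $\boldsymbol\zeta=r\,\mathbf g(u)/\|\mathbf g(u)\|$. Differentiating (14) at $\boldsymbol\xi=0$ gives
$$\mathbf g(u^\omega)\longrightarrow\mathbf g(u)-2\kappa\boldsymbol\zeta e^{-\|\boldsymbol\zeta\|^2}=\mathbf g(u)-\frac{\kappa_0}2\,\frac{\mathbf g(u)}{\|\mathbf g(u)\|}.$$
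So for large $\omega$, the element $u^\omega$ of $\mathcal P$ satisfies $\|\mathbf g(u^\omega)\|\le\|\mathbf g(u)\|-\kappa_0/4$.

We repeat this step from $u^\omega$, with a new frequency and the same $\kappa_0$. After at most $4\|\mathbf g(u)\|/\kappa_0$ steps, each arbitrarily small in the uniform norm, the gradient has norm at most $\kappa_0/2$. The preceding case then applies. ∎

*Proof of Theorem 2.* We use the classical category argument for the existence of nowhere differentiable functions. Let $O$ run through a countable base of nonempty open subsets of the sphere. By Lemma 7 and Baire's theorem, (a) holds on a dense $G_\delta$ set. A trap that avoids the coordinate axes contains a spurious minimum, so these minima are dense.

For (b), suppose first that all $\alpha_i<1$. Fix an integer $N>2s$, put $\ell=\sqrt{N+1}$ and $c_0=\kappa_0/(4\ell^{2s})$, and write
$$\Delta_{\mathbf h}F(\mathbf v)=\sum_{l=0}^N(-1)^l\binom NlF(\mathbf v+l\mathbf h).$$
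For $j\ge2$, let $\mathcal R_{O,j}$ be the set of $u\in\mathcal B$ such that
$$|\Delta_{\mathbf h}F_u(\mathbf v)|>c_0\|\mathbf h\|^{2s}\tag{16}$$
for some $\mathbf v\in O$ and some $\mathbf h\perp\mathbf v$ with $0<\|\mathbf h\|<1/j$. This set is open.

To see that it is dense, take $u\in\mathcal P$, a regular $\mathbf v\in O$, $\boldsymbol\zeta=0$, and $\mathbf h=\boldsymbol\xi/\omega$ with a fixed $\boldsymbol\xi\perp\mathbf v$ of norm $\ell$. As $F_u$ is smooth, $\Delta_{\mathbf h}F_u(\mathbf v)=O(\omega^{-N})$. Lemma 6 then gives
$$\omega^{2s}|\Delta_{\mathbf h}F_{u^\omega}(\mathbf v)|\longrightarrow\kappa\Big|\sum_{l=0}^N(-1)^l\binom Nle^{-l^2\ell^2}\Big|\ge\kappa(1-2^Ne^{-N-1})\ge\frac{\kappa_0}2 .$$
Thus $u^\omega\in\mathcal R_{O,j}$ for large $\omega$.

Let $u$ belong to all the $\mathcal R_{O,j}$. Suppose that $F_u$ were $C^\gamma$ on some open set, with $\gamma>2s$ or with $\gamma=2s$ an integer. Then $\Delta_{\mathbf h}F_u=o(\|\mathbf h\|^{2s})$ uniformly on some $O$ of the base, which contradicts (16) for large $j$.

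If some $\alpha_i=1$, then $\kappa_0$ depends on the starting point in $\mathcal P$. In that case we replace $c_0$ in (16) by $1/\log(1/\|\mathbf h\|)$. The same argument gives density and excludes every $\gamma>2s$.

Intersecting the sets obtained for (a) and (b) completes the proof. ∎

As an illustration, take $K=2$ and $\alpha_1=\alpha_2=1/4$. Theorem 2 provides one symmetric pdf, Hölder continuous with exponent $1/4$ and with ratio to $\phi$ as close to $1$ as we like, for which $H(Z_\theta)$ is monotone on no interval. A continuous path that moves at all must cross a trap, and hence must go uphill. No continuous descent can therefore leave its starting angle.

The same holds for the mutual information of $Z_\theta$ and $Z_{\theta+\pi/2}$. These two outputs have the same law, so their mutual information is $2H(Z_\theta)-2H(S_1)$. By Corollary 1, two sources of order above $1/4$ with all moments finite cannot behave in this way.

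## 4. CONCLUSION

For sources with all moments finite, the guaranteed smoothness exponent of the entropy contrast is twice the sum of the orders of the sources being mixed. This fixes the range in which the derivatives used in [1] are guaranteed to exist and be continuous. It also shows how far the existence of spurious minima can be pushed: there are sources of given orders with a trap near every direction exactly when these orders sum to at most $1/2$. For $K$ sources of the same order, the threshold is $1/(2K)$.

The examples are typical in the sense of Baire, but they are not given in closed form. We have not decided whether Theorem 1 holds at a noninteger endpoint $\gamma=2s$, nor how many moments it really requires.
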